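\documentclass[11pt,a4paper]{article}
\usepackage{natbib}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newcommand{\OPT}{\textup{OPT}}
\newcommand{\Os}{\mathcal{O}^*}
\newcommand{\Val}{\textup{\textsc{Value}}}
\newcommand{\Split}{\textup{\textsc{Split}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{property}[theorem]{Property}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}

\title{A Short One-sided Analysis of Quantum Dynamic Programming Across the Subsets for Scheduling Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Grange, Poss, Bourreau, T'kindt and Ploton gave a hybrid quantum-classical algorithm, using quantum random access memory, for scheduling problems on $n$ jobs that obey two additive recurrences. One recurrence removes the last job and the other cuts the schedule into halves. With $T$ the set of starting times, their bound is $\Os(|T|\cdot 1.754^n)$, and it falls to $\Os(|T|\cdot 1.728^n)$ when unequal cuts are also allowed. We give a short proof of both bounds in the same model, with $1.742$ in place of $1.754$. The layout of the algorithm remains that of Ambainis et al. The proof becomes simpler because no subroutine ever returns less than the true optimum. Only one optimal cut then has to be evaluated correctly, and only with constant probability, so the nested searches need no error reduction. The same lemma handles the permutation flowshop, as well as composed recurrences that allow unequal cuts and are monotone in the starting time.

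\medskip
\noindent\textbf{keywords:} Scheduling, Dynamic Programming, Quantum Minimum Finding, One-sided error
\end{abstract}

\section{Introduction}

Quantum computing offers provable speed-ups for some exact optimization methods, most of them derived from the search algorithm of \cite{Grover}. In particular, Quantum Minimum Finding \citep{DH} locates the least of $N$ numbers with $\mathcal{O}(\sqrt N)$ evaluations. For sequencing problems this is not enough by itself, since $\sqrt{n!}$ is far above the $\Os(2^n)$ time of dynamic programming \citep{HK}. Here $\Os$ omits factors polynomial in the length of the input.

\cite{Ambainis} overcame this obstacle by tabulating the small subproblems classically and running nested minimum searches on top of the table. They solved the Traveling Salesman Problem (TSP) in $\Os(1.728^n)$, and \cite{Grange} carried the method over to a wide class of scheduling problems. Later work has followed other routes. \cite{Dallant} uses a single search over extremal set systems and obtains the larger base $1.784$. \cite{Miyamoto} combines set systems with nested searches and reaches $1.70961$ for the TSP, with a longer analysis and writable quantum memory. A preprint of \cite{Ameli} derives a classical subexponential algorithm for the TSP from the announced refutation of the Exponential Time Hypothesis. We use none of these three results. Our purpose is to prove the theorem of \cite{Grange}, correctness included, with as little machinery as possible.

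\paragraph{Scheduling problems and DPAS.}
The jobs form the set $[n]=\{1,\dots,n\}$. Job $j$ has a positive integer processing time $p_j$ and weight $w_j$. It may also have a release date $r_j$, a due date $d_j$ or a deadline $\tilde d_j$, which are nonnegative integers. We write $p(J)=\sum_{j\in J}p_j$ and $w(J)=\sum_{j\in J}w_j$. A solution is an order of the jobs, each started as early as possible, and $C_j$ is the completion time of $j$. Problems are named as in \cite{Graham}. Dynamic Programming Across the Subsets (DPAS) finds the optimum for a set of jobs by trying each of them in last position. Its dichotomic variant tries each possible first half.

\paragraph{Our contributions.}
We give a short proof of the main result of \citet[Theorem~2.8 and Observation~2.9]{Grange}, stated below as Theorem~\ref{thm:main}.

The delicate point in the known proofs is the nesting. Quantum Minimum Finding is stated for an exact oracle, but here the oracle is another quantum search, which can fail. \cite{Ambainis} repeat each inner search until all of the exponentially many calls, made in superposition, can be treated as correct. \cite{Grange} count the running time and leave correctness to a gate-level companion paper \citep{Companion}.

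We remove this step by maintaining a weaker invariant: \emph{the output is never below the optimum, and equals it with probability at least $1/2$}. An answer that is too large cannot mislead a search for a minimum. Failures on all cuts but one optimal cut are therefore irrelevant, and the invariant passes from one level to the next in four lines (Lemma~\ref{lem:step}). There is no error reduction, no accumulation of errors to bound, and no exact oracle to construct. The counting uses only the binomial theorem, without entropy estimates or dummy jobs.

The ingredients have the following origins. The table and the sequence of cuts, and hence the constant $1.728$, are due to \cite{Ambainis}. The recurrences with a time parameter are those of \cite{Grange}. We use the algorithm of \cite{DH} on a non-uniform distribution, as analyzed by \cite{vAGGW}. Keeping a one-sided constant error through a recursion with random splits is the principle of classical randomized divide-and-conquer \citep{Chen}. The closest quantum argument we know is \citet[Lemma~6]{Miyamoto}, where two searches with exact oracles produce a tour, which is checked against a global threshold before amplitude amplification. Our invariant needs neither a threshold nor a solution to check, so it applies unchanged at every level.

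Two restrictions should be kept in mind. First, the base $1.728$ requires the dichotomic recurrence to hold for unequal parts. The proof of Observation~2.9 in \cite{Grange} also uses unequal parts. With halves only, we obtain $1.742$. Second, our extension to composed recurrences assumes that a later start never gives an earlier finish, which their abstract statement does not assume. Neither restriction excludes any of the six problems they treat, as Table~\ref{tab} shows.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{||c c c||}
\hline
Problem & \cite{Grange} & This paper\\
\hline\hline
$1|\tilde d_j|\sum w_jC_j$ & $\sum p_j$ & $\sum p_j$\\
$1||\sum w_jT_j$ & $\sum p_j$ & $\sum p_j$\\
$1|prec|\sum w_jC_j$ & $1$ & $1$\\
$1|r_j|\sum w_jU_j$ & $(\sum w_j)^3\sum p_j$ & $(\sum w_j)^2\sum p_j$\\
$1|r_j|\sum w_jC_j$ & $(\sum w_j)^3(\sum p_j)^4$ & $(\sum w_j)^2(\sum p_j)^3$\\
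$F3||C_{\max}$ & $(\sum p_{ij})^4$ & $(\sum p_{ij})^4$\\
\hline
\end{tabular}
\caption{The factor $F$ in the running time $\Os(F\cdot1.728^n)$. All algorithms have bounded error and use quantum random access memory.}
\label{tab}
\end{table}

\paragraph{Structure of the paper.}
Section~\ref{sec:add} treats additive recurrences, and Subsection~\ref{sub:algo} contains the whole proof of the main theorem. Section~\ref{sec:comp} extends it to composed recurrences. Section~\ref{sec:app} derives the single-machine rows of Table~\ref{tab}, and Section~\ref{sec:dec} the flowshop row. Appendix~\ref{app} recalls the analysis of Quantum Minimum Finding.

\section{Additive DPAS}\label{sec:add}

\subsection{A scheduling example}\label{sub:ex}

Suppose that job $j$ costs $\phi_j(C_j)$, where $\phi_j$ is computable in polynomial time and may take the value $+\infty$. Put $P=p([n])$ and $T=\{0,\dots,P\}$. Set $\phi_j(C)=+\infty$ for $C>P$, which affects no schedule starting at time $0$. Let $\OPT[J,t]$ be the least total cost of processing $J$ from time $t\in T$. The last job ends at $t+p(J)$ in every order, so
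\[
\OPT[J,t]=\min_{j\in J}\bigl\{\OPT[J\setminus\{j\},t]+\phi_j(t+p(J))\bigr\}.
\]
Similarly, if the jobs of $X$ come first, the others start at $t+p(X)$, and the two parts can be optimized separately. Hence, for every $a$ with $0<a<|J|$,
\[
\OPT[J,t]=\min_{X\subseteq J,\ |X|=a}\bigl\{\OPT[X,t]+\OPT[J\setminus X,\min(t+p(X),P)]\bigr\}.
\]
The truncation at $P$ keeps the time in $T$. It acts only when $\OPT[X,t]$ is already infinite.

\subsection{General formulation of recurrences}

Let $T$ be a finite set of integers containing $0$. We consider values $\OPT[J,t]$, for $J\subseteq[n]$ and $t\in T$, with $\OPT[\emptyset,t]=0$. Solving the problem means computing $\OPT[[n],0]$. The functions $g$, $h$ and $\tau$ below are computable in polynomial time. The first two may take the value $+\infty$, and $\tau$ takes its values in $T$.

\begin{property}[Additive DPAS]\label{prop:add}
For every nonempty $J\subseteq[n]$ and every $t\in T$,
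\begin{equation}\label{eq:add}\tag{Add}
\OPT[J,t]=\min_{j\in J}\bigl\{\OPT[J\setminus\{j\},t]+g(J,j,t)\bigr\}.
\end{equation}
\end{property}

\begin{property}[Additive Dichotomic DPAS]\label{prop:cut}
For every nonempty $J\subseteq[n]$ of even size, every $t\in T$ and $a=|J|/2$,
\begin{equation}\label{eq:cut}\tag{Cut}
\OPT[J,t]=\min_{X\subseteq J,\ |X|=a}\bigl\{\OPT[X,t]+h(J,X,t)+\OPT[J\setminus X,\tau(J,X,t)]\bigr\}.
\end{equation}
\end{property}

These are the two hypotheses of \cite{Grange}. We say that the problem \emph{allows unequal cuts} if \eqref{eq:cut} holds for all $J$, $t$ and $0<a<|J|$, as it does in the example.

\subsection{Hybrid algorithm for Additive DPAS}\label{sub:algo}

As in \cite{Grange}, a classically computed table can be placed in a quantum random access memory (QRAM) \citep{QRAM} and read in superposition at polynomial cost. A \emph{procedure} is a quantum circuit that may read this table, leaves its input unchanged, and outputs the number measured in a designated register. Its time is its size. It may toss coins, run classical circuits and make intermediate measurements, by the usual reversible simulation and deferred measurement. It need not clean its work registers.

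We use one quantum tool, whose short proof is recalled in Appendix~\ref{app}. An output is called \emph{possible} if it has positive probability.

\begin{lemma}[Quantum Minimum Finding; {\citealp{DH}; \citealp[Theorem~49]{vAGGW}}]\label{lem:qmf}
Let $\mathcal A$ be a procedure of time $C$ whose least possible output $v$ has probability at least $1/N$, where $N$ is known. There is a procedure of time $\Os(\sqrt N\,C)$ that always returns a possible output of $\mathcal A$, and returns $v$ with probability at least $1/2$.
\end{lemma}

\begin{definition}
A procedure computes $v$ \emph{from above} if its output is never smaller than $v$, and equals $v$ with probability at least $1/2$.
\end{definition}

Such a procedure is a bounded-error algorithm: the least of $r$ independent outputs differs from $v$ with probability at most $2^{-r}$.

\begin{lemma}[One recurrence step]\label{lem:step}
Let $v=\min_{y\in[N]}v_y$. Suppose that a procedure of time $C$, given $y$, returns a number that is never smaller than $v_y$ and equals $v_y$ with probability at least $1/4$. Then $v$ can be computed from above in time $\Os(\sqrt N\,C)$.
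\end{lemma}

\begin{proof}
Draw $y$ by reducing $\lceil\log_2N\rceil$ random bits modulo $N$, and run the procedure on $y$. The result is never smaller than $v$. A fixed minimizer is drawn with probability at least $1/(2N)$, so the result equals $v$ with probability at least $1/(8N)$. Apply Lemma~\ref{lem:qmf} to this experiment.
\end{proof}

The hypothesis holds in particular when $v_y$ is a known number plus two values that are computed from above: run the two procedures independently and add.

Algorithm~\ref{alg} has two versions. Version (a) cuts only into halves and takes $c=32$. Version (b) also uses an unequal cut and takes $c=18$. In both, we set
\[
q=\lceil n/4\rceil,\qquad d=\lceil q/c\rceil,\qquad k=q-d.
\]
Instances with $n<8$ are solved directly by \eqref{eq:add}, so we may assume $1\le d\le k$. Subsets of a given size are numbered lexicographically, which can be decoded in polynomial time.

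\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{One-sided hybrid algorithm for Additive DPAS}\label{alg}
\textbf{Classical part.} Tabulate $\OPT[X,t]$ for $|X|\le k$ and $t\in T$ by \eqref{eq:add}, in the QRAM.\;
\textbf{Quantum part.} Return $\Val([n],0)$.\;
\BlankLine
$\Val(J,t)$ follows the first case that applies:\;
\Indp
$|J|\le k$: read the table.\;
$|J|\le q$: in version (a), continue \eqref{eq:add} from the table through the subsets of $J$; in version (b), return $\Split(J,t,k)$.\;
$|J|$ even: return $\Split(J,t,|J|/2)$.\;
$|J|$ odd: return the least of the numbers $\Val(J\setminus\{j\},t)+g(J,j,t)$, $j\in J$.\;
\Indm
\BlankLine
$\Split(J,t,a)$ applies Lemma~\ref{lem:step} to the sets $X\subseteq J$ of size $a$, evaluating $X$ as $\Val(X,t)+h(J,X,t)+\Val(J\setminus X,\tau(J,X,t))$.\;
\end{algorithm}

\begin{theorem}\label{thm:main}
Assume Properties~\ref{prop:add} and~\ref{prop:cut}. In the QRAM model, Algorithm~\ref{alg} computes $\OPT[[n],0]$ from above, and hence with bounded error,
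\begin{enumerate}
\item[\textup{(a)}] in time $\Os(|T|\cdot1.742^n)$;
\item[\textup{(b)}] in time $\Os(|T|\cdot1.728^n)$ if the problem allows unequal cuts.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Correctness.} We show by induction on $|J|$ that $\Val(J,t)$ computes $\OPT[J,t]$ from above. Table entries, and values deduced from them by \eqref{eq:add}, are exact. For a call to $\Split$, the claim follows from \eqref{eq:cut} and Lemma~\ref{lem:step}. In the odd case, \eqref{eq:add} shows that no term is below $\OPT[J,t]$, and that the term of an optimal $j$ equals it with probability at least $1/2$.

\emph{Classical part.} For $0<x\le1$, the binomial theorem gives
\begin{equation}\label{eq:binom}
\sum_{i\le a}\binom{\ell}{i}\le\sum_{i=0}^{\ell}\binom{\ell}{i}x^{i-a}=x^{-a}(1+x)^\ell .
\end{equation}
Take $x=0.3$. The table has at most $|T|\cdot1.3^n(10/3)^k$ entries, and each takes polynomial time.

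\emph{Quantum part.} Let $Q(\ell)$ be the largest time of $\Val$ on sets of size at most $\ell$. If $|J|\le q$, a subset of $J$ of size at least $k$ omits at most $d$ jobs of $J$. By \eqref{eq:binom} with $x=1/c$, there are at most $c^de^{q/c}\le(ec)^d$ such subsets. Version (a) goes through them by increasing size, with a classical circuit whose wiring depends only on $|J|$. Version (b) searches those of size $k$, and finds both parts in the table because $d\le k$. Thus
\[
Q(q)=\Os\bigl((ec)^{d}\bigr)\ \text{ in (a)},\qquad Q(q)=\Os\bigl((ec)^{d/2}\bigr)\ \text{ in (b)}.
\]
A set of size at most $2\ell$ has at most $4^\ell$ subsets, and the odd case costs a factor of at most $n$. Hence $Q(2\ell)=\Os(2^\ell Q(\ell))$ for $\ell\ge q$. Taking $\ell=q$ and $\ell=2q$ gives $Q(n)=\Os(8^q\,Q(q))$.

\emph{Total.} Up to additive constants, $q=n/4$, $d=n/(4c)$ and $k=(c-1)n/(4c)$. The time is therefore $\Os(|T|\,\lambda^n+\mu^n)$, where
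\[
\begin{array}{lll}
\text{(a)} & \lambda=1.3\,(10/3)^{31/128}<1.7402, & \quad\mu=2^{3/4}(32e)^{1/128}<1.7416,\\[3pt]
\text{(b)} & \lambda=1.3\,(10/3)^{17/72}<1.7275, & \quad\mu=2^{3/4}(18e)^{1/144}<1.7279.
\end{array}
\]
Both bounds follow.
\end{proof}

\begin{remark}
With $d=0$ the second case of $\Val$ disappears, and we recover the two-level layout of the algorithm Q-DDPAS of \cite{Grange}. The quantum part then takes $\Os(2^{3n/4})$, and \eqref{eq:binom} with $x=1/3$ gives the base $4/3^{3/4}=1.7547\ldots$ for the table. This is the constant written $1.754$ in their Theorem~2.8. Version (a) takes $d>0$ only to get below the constant as printed.
\end{remark}

\section{Composed DPAS}\label{sec:comp}

With release dates, the time at which the first part ends depends on its order. The value of the first subproblem then becomes an argument of the second.

\subsection{General formulation of recurrence}

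Let $T$ be a finite set of times containing $0$ and $+\infty$, and let $E=\{0,\dots,|E|-1\}$. We consider values $\OPT[J,t,\epsilon]\in T$, for nonempty $J\subseteq[n]$, $t\in T$ and $\epsilon\in E$, which are computable in polynomial time when $|J|=1$. They may be read as the earliest end of $J$, started at $t$, within a cost budget $\epsilon$. The problem is to compute
\[
\epsilon^*=\min\{\epsilon\in E:\OPT[[n],0,\epsilon]<+\infty\},\qquad\text{with }\min\emptyset=+\infty.
\]

\begin{property}[Monotone Composed DPAS]\label{prop:comp}
The value $\OPT[J,t,\epsilon]$ is nondecreasing in $t$, and for all $J$, $t$, $\epsilon$ and $0<a<|J|$,
\begin{equation}\label{eq:comp}\tag{Comp}
\OPT[J,t,\epsilon]=\min_{\substack{X\subseteq J,\ |X|=a\\ 0\le\epsilon'\le\epsilon}}\OPT\bigl[J\setminus X,\ \OPT[X,t,\epsilon'],\ \epsilon-\epsilon'\bigr].
\end{equation}
\end{property}

\subsection{Hybrid algorithm for Composed DPAS}

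\begin{theorem}\label{thm:comp}
Under Property~\ref{prop:comp}, $\epsilon^*$ can be computed from above in time $\Os(|E|^2\,|T|\cdot1.728^n)$ in the QRAM model.
\end{theorem}

\begin{proof}
Take $q$ and $k$ as in version (b). Tabulate all values with $|J|\le k$ by \eqref{eq:comp} with $a=1$. Each set has $|E||T|$ entries and each entry takes time $\Os(|E|)$, which is within the bound.

To evaluate a candidate $(X,\epsilon')$ of \eqref{eq:comp}, compute $\OPT[X,t,\epsilon']$ from above, call the output $u$, and compute $\OPT[J\setminus X,u,\epsilon-\epsilon']$ from above. We have $u\in T$, because Lemma~\ref{lem:qmf} only passes on possible outputs. By monotonicity the result is never too small. Both calls are exact with probability at least $1/4$, so Lemma~\ref{lem:step} applies.

Use $a=k$ when $k<|J|\le q$, and $a=\lceil|J|/2\rceil$ when $|J|>q$. These are the three levels of version (b), each with at most $|E|$ times as many candidates. So $\OPT[[n],0,\epsilon]$ is computed from above in time $\Os(|E|^{3/2}\,1.728^n)$. Finally, apply Lemma~\ref{lem:step} over $\epsilon\in E$, returning $\epsilon$ when this computation gives a finite answer and $+\infty$ otherwise. This yields $\epsilon^*$ and costs a further factor $|E|^{1/2}$.
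\end{proof}

\section{Application to the scheduling literature}\label{sec:app}

\subsection{Scheduling with deadlines and precedence constraints}

\begin{example}[$1|\tilde d_j|\sum w_jC_j$ and $1||\sum w_jT_j$]
Both problems fit Subsection~\ref{sub:ex}. For deadlines, take $\phi_j(C)=w_jC$ if $C\le\tilde d_j$ and $+\infty$ otherwise. For tardiness, take $\phi_j(C)=w_j\max(0,C-d_j)$. Theorem~\ref{thm:main}(b) gives $\Os(\sum p_j\cdot1.728^n)$.
\end{example}

\begin{example}[$1|prec|\sum w_jC_j$]
Take $T=\{0\}$, and let $\OPT[J,0]$ be the optimum for the jobs of $J$ under the constraints among them. Let $g(J,j,0)=w_j\,p(J)$, or $+\infty$ if $j$ must precede another job of $J$. Placing $X$ first delays each other job by $p(X)$. So \eqref{eq:cut} holds for every $a$ with $h(J,X,0)=p(X)\,w(J\setminus X)$, or $+\infty$ if a job of $J\setminus X$ must precede a job of $X$. Theorem~\ref{thm:main}(b) gives $\Os(1.728^n)$.
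\end{example}

\subsection{Scheduling with release date constraints}

Let $P=p([n])$. In a schedule started at $0$, every completion time is a release date plus at most $P$. It therefore lies in
\[
T=\{r_i+x: i\in[n],\ x\in\{0,\dots,P\}\}\cup\{0,+\infty\},\qquad |T|=\Os(P).
\]
If the machine is free at $t\in T$, we let job $j$ end at the least element of $T$ that is at least $\max(t,r_j)+p_j$. This rounding changes no schedule started at $0$. Let job $j$ cost $\phi_j(C_j)$, a nonnegative integer that is nondecreasing in $C_j$. Define $\OPT[J,t,\epsilon]$ as the earliest finite end of an order of $J$ started at $t$ with cost \emph{at most} $\epsilon$, or $+\infty$ if there is none.

We check Property~\ref{prop:comp}. An earlier start delays no job and raises no cost, which gives monotonicity. Concatenating two orders gives ``$\le$'' in \eqref{eq:comp}. For ``$\ge$'', cut an optimal order after $a$ jobs, and let $X$, $\epsilon'$ and $u$ be the job set, cost and end time of the first part. Then $\OPT[J,t,\epsilon]\ge\OPT[J\setminus X,u,\epsilon-\epsilon']$ and $u\ge\OPT[X,t,\epsilon']$, so monotonicity concludes.

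\begin{example}[$1|r_j|\sum w_jU_j$]
Take $\phi_j(C)=w_j$ if $C>d_j$ and $0$ otherwise, and $E=\{0,\dots,w([n])\}$. Theorem~\ref{thm:comp} gives $\Os((\sum w_j)^2\sum p_j\cdot1.728^n)$.
\end{example}

\begin{example}[$1|r_j|\sum w_jC_j$]
Take $\phi_j(C)=w_j(C-r_j)$, which shifts the objective by a constant. Ordering the jobs by release date gives $C_j\le r_j+P$ for all $j$, so the optimum lies in $E=\{0,\dots,w([n])P\}$. Theorem~\ref{thm:comp} gives $\Os((\sum w_j)^2(\sum p_j)^3\cdot1.728^n)$.
\end{example}

\section{Decision-based DPAS}\label{sec:dec}

\subsection{Flowshop and dynamic programming}

In the permutation flowshop, each job visits machines $1,\dots,m$ in turn, job $j$ takes integer time $p_{ij}\ge0$ on machine $i$, and all machines use the same order. The objective is the makespan. The case $m=3$ is $F3||C_{\max}$.

The \emph{front} of a partial schedule is $\beta=(\beta_2,\dots,\beta_m)$, where $\beta_i$ is the finishing time of machine $i$ minus that of machine $1$. Appending job $j$ gives the front $\delta_j(\beta)=\beta'$ defined by
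\[
\beta'_i=\max(\beta_i-p_{1j},\ \beta'_{i-1})+p_{ij}\quad(2\le i\le m),\qquad\text{with }\beta'_1=0.
\]
Let $S=\{0,\dots,\sum p_{ij}\}^{m-1}$. A schedule started from the front $0$ has all its fronts in $S$. For $\beta,\gamma\in S$, put $D[J,\beta,\gamma]=0$ if some order of $J$ leads from $\beta$ to $\gamma$ without leaving $S$, and $+\infty$ otherwise. Thus $D[\emptyset,\beta,\gamma]=0$ exactly when $\beta=\gamma$. Considering the front after one job, or after $a$ jobs with $0<a<|J|$, gives
\begin{align}
D[J,\beta,\gamma]&=\min_{j\in J:\ \delta_j(\beta)\in S}D[J\setminus\{j\},\delta_j(\beta),\gamma],\label{eq:d1}\\
D[J,\beta,\gamma]&=\min_{X\subseteq J,\ |X|=a,\ \sigma\in S}\bigl\{D[X,\beta,\sigma]+D[J\setminus X,\sigma,\gamma]\bigr\}.\label{eq:d2}
\end{align}

\subsection{Hybrid algorithm for Decision-based DPAS}

\begin{theorem}
For fixed $m\ge2$, the optimal makespan of the $m$-machine permutation flowshop can be computed from above in time $\Os((\sum p_{ij})^{2(m-1)}\cdot1.728^n)$ in the QRAM model.
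\end{theorem}

\begin{proof}
Take $q$ and $k$ as in version (b). Tabulating $D$ for $|J|\le k$ by \eqref{eq:d1} takes $\Os(|S|^2\,1.728^n)$. Apply Lemma~\ref{lem:step} to \eqref{eq:d2}, with the cut sizes used for Theorem~\ref{thm:comp}. Then apply it once more to the optimal makespan, which equals
\[
\min_{\gamma\in S}\Bigl\{\sum_{j}p_{1j}+\gamma_m+D[[n],0,\gamma]\Bigr\}.
\]
Compared with version (b), each of the four levels costs an extra factor $|S|^{1/2}$. So the quantum part also takes $\Os(|S|^2\,1.728^n)$.
\end{proof}

\section{Conclusion}

Upper bounds remain upper bounds under sums, minima and monotone composition. For this reason the nested searches of quantum DPAS can be analyzed by following one optimal cut, with constant success probability at every level. In the QRAM model this gives $\Os(|T|\cdot1.742^n)$ for additive problems that can be cut into halves, $\Os(|T|\cdot1.728^n)$ when unequal cuts are allowed, and the six bounds of Table~\ref{tab}. Two questions remain. We do not know whether the base $1.728$ can be reached from Properties~\ref{prop:add} and~\ref{prop:cut} alone, or whether it can be reached with fewer than three nested searches.

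\begin{thebibliography}{}

\bibitem[Ambainis et~al., 2019]{Ambainis}
Ambainis, A., Balodis, K., Iraids, J., Kokainis, M., Pr\=usis, K., and Vihrovs, J. (2019).
Quantum speedups for exponential-time dynamic programming algorithms.
In \emph{Proceedings of SODA 2019}, pages 1783--1793.

\bibitem[van Apeldoorn et~al., 2020]{vAGGW}
van Apeldoorn, J., Gily\'en, A., Gribling, S., and de~Wolf, R. (2020).
Quantum SDP-solvers: Better upper and lower bounds.
\emph{Quantum}, 4:230. arXiv:1705.01843.

\bibitem[Brassard et~al., 2002]{BHMT}
Brassard, G., H{\o}yer, P., Mosca, M., and Tapp, A. (2002).
Quantum amplitude amplification and estimation.
\emph{Contemporary Mathematics}, 305:53--74.

\bibitem[Chen et~al., 2009]{Chen}
Chen, J., Kneis, J., Lu, S., M\"olle, D., Richter, S., Rossmanith, P., Sze, S.-H., and Zhang, F. (2009).
Randomized divide-and-conquer: Improved path, matching, and packing algorithms.
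\emph{SIAM Journal on Computing}, 38(6):2526--2547.

\bibitem[Dallant, 2026]{Dallant}
Dallant, J. (2026).
Quantum space-time tradeoffs for TSP and hypercube path via extremal set systems.
arXiv:2607.12374.

\bibitem[D\"urr and H{\o}yer, 1996]{DH}
D\"urr, C. and H{\o}yer, P. (1996).
A quantum algorithm for finding the minimum.
arXiv:quant-ph/9607014.

\bibitem[Giovannetti et~al., 2008]{QRAM}
Giovannetti, V., Lloyd, S., and Maccone, L. (2008).
Quantum random access memory.
\emph{Physical Review Letters}, 100(16):160501.

\bibitem[Graham et~al., 1979]{Graham}
Graham, R.~L., Lawler, E.~L., Lenstra, J.~K., and Rinnooy~Kan, A. H.~G. (1979).
Optimization and approximation in deterministic sequencing and scheduling: a survey.
\emph{Annals of Discrete Mathematics}, 5:287--326.

\bibitem[Grange et~al., 2024a]{Grange}
Grange, C., Poss, M., Bourreau, E., T'kindt, V., and Ploton, O. (2024a).
Moderate exponential-time quantum dynamic programming across the subsets for scheduling problems.
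arXiv:2408.05741.

\bibitem[Grange et~al., 2024b]{Companion}
Grange, C., Poss, M., Bourreau, E., T'kindt, V., and Ploton, O. (2024b).
Companion paper: Moderate exponential-time quantum dynamic programming across the subsets for scheduling problems.
HAL preprint hal-04296238.

\bibitem[Grover, 1996]{Grover}
Grover, L.~K. (1996).
A fast quantum mechanical algorithm for database search.
In \emph{Proceedings of STOC 1996}, pages 212--219.

\bibitem[Held and Karp, 1962]{HK}
Held, M. and Karp, R.~M. (1962).
A dynamic programming approach to sequencing problems.
\emph{Journal of the Society for Industrial and Applied Mathematics}, 10(1):196--210.

\bibitem[Jabal~Ameli et~al., 2026]{Ameli}
Jabal~Ameli, A., Mohrin, N., Nederlof, J., and Wang, S. (2026).
A subexponential-time algorithm for the traveling salesperson problem.
arXiv:2612.27184.

\bibitem[Miyamoto, 2026]{Miyamoto}
Miyamoto, M. (2026).
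Faster quantum algorithms for TSP and more.
arXiv:2611.33730.

\end{thebibliography}

\appendix
\section{Analysis of Quantum Minimum Finding}\label{app}

Lemma~\ref{lem:qmf} is a published result. We recall its proof, following \cite{DH} and \citet[Appendix~C]{vAGGW}, to show that it is the usual analysis of minimum finding and involves no treatment of faulty oracles.

Amplitude amplification \citep[Theorem~3]{BHMT} gives the following. If the output of $\mathcal A$ is below a threshold $s$ with unknown probability $\rho>0$, such an output is found after an expected $\mathcal O(1/\sqrt\rho)$ applications of $\mathcal A$ and $\mathcal A^{-1}$. If $\rho=0$, the search does not stop. The method only rescales two components of the state prepared by $\mathcal A$: the one with output below $s$, and the rest. Hence the value found is distributed as the output of $\mathcal A$ conditioned on being below $s$.

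\begin{proof}[Proof of Lemma~\ref{lem:qmf}]
Run $\mathcal A$ to obtain a first value $s$, then repeatedly replace $s$ by a smaller output found as above. At all times $s$ is a possible output. Let $v=x_1<x_2<\cdots$ be the possible outputs, and let $F_i$ be the probability that $\mathcal A$ outputs at most $x_i$.

The first value of $s$ that is at most $x_i$ is distributed as the output conditioned on being at most $x_i$. So $s$ visits $x_i$ with probability $(F_i-F_{i-1})/F_i$ for $i\ge2$. Leaving $x_i$ takes an expected $\mathcal O(1/\sqrt{F_{i-1}})$ applications. Up to a constant factor, the expected number of applications before $s=v$ is therefore at most
\[
1+\sum_{i\ge2}\frac{F_i-F_{i-1}}{F_i\sqrt{F_{i-1}}}
\le1+2\sum_{i\ge2}\Bigl(\frac1{\sqrt{F_{i-1}}}-\frac1{\sqrt{F_i}}\Bigr)
\le\frac2{\sqrt{F_1}}\le2\sqrt N,
\]
where the first inequality uses $F_i-F_{i-1}\le2\sqrt{F_i}\,(\sqrt{F_i}-\sqrt{F_{i-1}})$. Stop after twice the resulting bound on the expectation and return $s$. By Markov's inequality, $s=v$ with probability at least $1/2$.

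The truncated algorithm makes a fixed number $\mathcal O(\sqrt N)$ of steps. Under the control of $s$, some counters and coin tosses, each step applies $\mathcal A$, $\mathcal A^{-1}$ or a reflection, or records an output and swaps the work register with a fresh one. Each step has size $\Os(C)$, so the whole is again a procedure, of time $\Os(\sqrt N\,C)$. If $\mathcal A$ has an input register, the reflections and swaps leave it alone, and the same circuit serves for all inputs.
\end{proof}

\end{document}
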